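\documentclass[nonacm,sigconf]{acmart}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\np}{\textsf{NP}}
\newcommand{\ptime}{\textsf{PTIME}}
\newcommand{\expos}{\mathit{Ex}^{+}}
\newcommand{\exneg}{\mathit{Ex}^{-}}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Short Proofs for the Complexity of Learning Guarded Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Draghici, Gottlob and Lanzinger proved that it is \np-complete to
  decide whether some guarded clause is consistent with given positive
  and negative examples. We give a short, self-contained proof of this
  theorem. Hardness follows from one gadget and one equivalence, and it
  holds already for Horn clauses with unary relations, one variable and
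  one negative example. We also derive their tractability theorem for
  straight positive examples from the product of the examples. Each
  proof covers $k$-guarded clauses for every fixed $k$.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

A basic task in inductive logic programming (ILP) is to find a clause
that subsumes every clause in one given set, the positive examples, and
no clause in another, the negative examples. The \emph{ILP consistency
problem} asks whether such a hypothesis exists.

Draghici, Gottlob and Lanzinger~\cite{DGL} studied this problem for
\emph{guarded} hypotheses, in which one literal contains all the
variables. Their main theorem says that it is \np-complete, and that it
stays hard under several strong restrictions. They also showed that it
becomes tractable if no positive example uses a relation twice with the
same polarity. This paper gives simpler proofs of both results. The
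following instance shows the whole mechanism of our hardness proof.

\begin{example}
  \label{ex:split}
  Take two positive examples and one negative example:
  \[
    \begin{array}{ll}
      E^+_1: & \neg R_2(a) \lor \neg R_3(a) \lor \neg R_1(b) \lor \neg R_3(b),\\[.5ex]
      E^+_2: & \neg R_1(c) \lor \neg R_3(c) \lor \neg R_1(d) \lor \neg R_2(d),\\[.5ex]
      E^-:   & \neg R_3(e) \lor \neg R_1(f).
    \end{array}
  \]
  For $T \subseteq \{1,2,3\}$ let $H_T = \bigvee_{v \in T} \neg R_v(x)$.
  This clause subsumes both positive examples exactly when $T$ contains
  neither $\{1,2\}$ nor $\{2,3\}$. It fails to subsume $E^-$ exactly when
  $T$ meets both of these sets. So $H_T$ is a solution precisely when
  $T$ splits both sets, that is, for $T=\{2\}$ and $T=\{1,3\}$.
\end{example}

\paragraph{Related Work}
Hardness for unary relations has a long history in neighbouring
settings. Haussler~\cite{Haussler} proved that consistency is
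\np-complete for existential conjunctive concepts over unary attributes,
and Kietz~\cite{Kietz} obtained a related lower bound for Horn clauses.
Ten Cate, Funk, Jung and Lutz~\cite[Section~5.2]{CFJL} give a modern
version of this reduction from satisfiability, over a fixed schema. It
is the closest antecedent of our reduction, and we take from it the idea
of representing a set by an object that has exactly the attributes
outside the set. The same encoding was used with set splitting by Pitt
and Valiant~\cite{PV}, for propositional formulas.

The product that we use for tractability is Plotkin's least general
generalisation~\cite{Plotkin}. It is also the standard tool for fitting
conjunctive queries to examples, see, e.g.,~\cite{BR}. For Horn
hypotheses of polynomially bounded size that need not be guarded,
consistency is $\Sigma_2^P$-complete~\cite{GLS}. Hosemann et
al.~\cite{HJLR} fit guarded rules to structures in which they must hold
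or fail, which is a different problem from fitting under subsumption.

\paragraph{Our Contributions}
The only result that we use without proof is the \np-completeness of set
splitting. Our arguments compare with the earlier ones as follows.
\begin{enumerate}
\item The reduction in~\cite{DGL} has five kinds of examples and first
  determines the shape of every solution. Ours builds all examples from
  one gadget, and a single equivalence gives both directions of its
  correctness. Compared with the reductions from satisfiability the
  saving is smaller: there are no separate gadgets for variables and
  clauses, and no translation to and from truth assignments.
\item For membership in \np{} we keep the idea of~\cite{DGL} that one
  literal suffices to refute each match of the guard. We select these
  literals in one step, without induction, and the same list of matches
  decides subsumption. No results on the complexity of homomorphisms are
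  needed.
\item For tractability, one property of the product replaces the
  relative shields, induced guards, guard maps and greedy algorithm
  of~\cite{DGL}, together with their five supporting lemmas.
\item The proofs give slightly more than is stated in~\cite{DGL}.
  Hardness needs only arity one and one variable, rather than two of
  each, and tractability survives a constant number of arbitrary
  positive examples.
\end{enumerate}

\paragraph{Structure}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:np} proves
\np-completeness, and Section~\ref{sec:straight} treats the tractable
case. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}

A \emph{clause} is a finite set of literals, read as their disjunction.
It is \emph{ground} if it has no variables, \emph{function-free} if all
arguments are variables or constants, and \emph{Horn} if at most one
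literal is positive. A \emph{signed relation name} is a relation name
with a polarity. We write $\vars(\cdot)$ for the set of variables of a
literal or clause.

A clause $H$ \emph{subsumes} a clause $C$, written $H \vdash C$, if
$H\theta \subseteq C$ for some substitution $\theta$. Subsumption is
transitive, and a subset of $H$ subsumes every clause that $H$ subsumes.

Throughout, $k \geq 1$ is a fixed integer. A \emph{guard} of $H$ is a set
$K \subseteq H$ with $1 \leq |K| \leq k$ and $\vars(K) = \vars(H)$. A
clause that has a guard is \emph{$k$-guarded}. The guarded clauses are
the case $k=1$.

An instance of the \emph{ILP consistency problem for $\cG_k$} consists of
finite sets $\expos$ and $\exneg$ of ground clauses. It asks for the
existence of a \emph{solution}: a function-free $k$-guarded clause that
subsumes every member of $\expos$ and no member of $\exneg$. There is no
background knowledge, and the usual requirement $H \not\vdash \bot$ holds
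because $H$ is non-empty. Thus $\cG_1$ is the setting $\cG$
of~\cite{DGL}. We assume $\expos \neq \emptyset$, since otherwise a single
literal with a fresh unary relation name is a solution.

We allow constants in hypotheses. All results also hold if they are
forbidden, and the only change needed is noted in
Section~\ref{sec:product}.

\section{\np-Completeness of Learning Guarded Clauses}
\label{sec:np}

We prove the lower bound first and the upper bound second.

\subsection{Reduction from Set Splitting}

An instance of \emph{set splitting} is a family $\cF$ of subsets of a
finite set $V$. The question is whether some $T \subseteq V$
\emph{splits} $\cF$, meaning that $T$ meets every member of $\cF$ and
contains no member of $\cF$. This problem is
\np-complete~\cite[problem SP4]{GJ}.

\begin{theorem}
  \label{thm:hard}
  The ILP consistency problem for $\cG_k$ is \np-hard, also under any
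  combination of the following restrictions:
  \begin{itemize}
  \item examples and hypotheses are Horn,
  \item arities are bounded by a given positive constant,
  \item the number of variables in the hypothesis is bounded by a given
    positive constant,
  \item no literal contains the same term twice,
  \item there is only one negative example.
  \end{itemize}
\end{theorem}
\begin{proof}
  Let $(V,\cF)$ be an instance of set splitting, where w.l.o.g.\
  $|\cF| \geq 2$. Take a unary relation name $R_v$ for each $v \in V$. For
  a family $\cA$ of subsets of $V$, define the ground clause
  \[
    C(\cA) = \{\, \neg R_v(c_A) \mid A \in \cA,\ v \in V \setminus A \,\},
  \]
  with distinct fresh constants $c_A$ in each use of the definition. The
  examples, computable in polynomial time, are
  \begin{align*}
    \exneg &= \bigl\{\, C(\cF) \,\bigr\},\\
    \expos &= \bigl\{\, C(\{\{v\} \mid v \in S\}) \bigm| S \in \cF \,\bigr\}.
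  \end{align*}

  The positive examples share no constants, so a function-free clause
  that subsumes them all has only literals of the form $\neg R_v(x)$ with
  $x$ a variable. Let $H$ be any clause of this form, and for
  $x \in \vars(H)$ put $T_x = \{ v \mid \neg R_v(x) \in H \}$. A
  substitution sends the literals containing $x$ into $C(\cA)$ exactly
  when it maps $x$ to some $c_A$ with $T_x \cap A = \emptyset$. Different
  variables can be mapped independently, and therefore
  \begin{equation}
    \label{eq:gadget}
    H \not\vdash C(\cA) \iff \text{some $T_x$ meets every $A \in \cA$.}
  \end{equation}

  To meet $\{v\}$ for every $v \in S$ is to contain $S$. So
  by~\eqref{eq:gadget}, $H$ subsumes all positive examples and not the
  negative one if and only if no $T_x$ contains a member of $\cF$ and some
  $T_x$ meets every member of $\cF$. If $H$ is a solution, the latter
  $T_x$ splits $\cF$. If $T$ splits $\cF$, then
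  $H_T = \{ \neg R_v(x) \mid v \in T \}$ is a solution, guarded by any of
  its literals. Both $H_T$ and the examples obey all the listed
  restrictions.
\end{proof}

If Horn clauses are required to have a head, add the same nullary atom to
every example and to $H_T$. Its presence in a hypothesis has no effect on
which examples are subsumed.

The gadget also makes the link to earlier work explicit. Let $V$ be the
set of propositional literals over the variables of a CNF formula, and
let $\cF$ be the set of its clauses. Keep $C(\cF)$ as the negative
example, and take a positive example $C(\{\{p\},\{\neg p\}\})$ for each
variable $p$. This is the unary form of the reduction in~\cite{CFJL}.

\subsection{Membership in \np}

Let $K$ be a guard of a function-free clause, and let $C$ be a ground
clause. A \emph{match} of $K$ in $C$ is a substitution $\theta$ with
domain $\vars(K)$ such that $K\theta \subseteq C$.

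\begin{lemma}
  \label{lem:match}
  There are at most $|C|^k$ matches of $K$ in $C$. Whether a
  function-free clause $H$ with guard $K$ subsumes $C$ can be decided in
  polynomial time.
\end{lemma}
\begin{proof}
  A match is determined by the images in $C$ of the at most $k$ literals
  of $K$, so trying all images lists all matches. As
  $\vars(H)=\vars(K)$, we have $H \vdash C$ if and only if
  $H\theta \subseteq C$ for one of these matches $\theta$.
\end{proof}

This bound also limits the number of literals that a solution needs,
which gives the main theorem.

\begin{theorem}
  \label{thm:main}
  The ILP consistency problem for $\cG_k$ is \np-complete, also under any
  combination of the restrictions in Theorem~\ref{thm:hard}.
\end{theorem}
\begin{proof}
  Only membership remains. Let $H$ be a solution with guard $K$. For each
  $C \in \exneg$ and each match $\theta$ of $K$ in $C$, choose a literal
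  $L \in H$ with $L\theta \notin C$. One exists because
  $H \not\vdash C$. Let $H'$ consist of $K$ and the chosen literals.

  Since $H' \subseteq H$, it subsumes the positive examples and inherits
  the restrictions on $H$. It has guard $K$, and no match of $K$ maps it
  into a negative example. Hence $H'$ is a solution with at most
  $k + \sum_{C \in \exneg} |C|^k$ literals. Each of them has an instance in
  a positive example, so $H'$ has polynomial length after renaming its
  variables. We can therefore guess $H'$ and $K$, and check all examples
  by Lemma~\ref{lem:match}.
\end{proof}

For $k=1$, these two theorems contain Theorems~2 and~5 of~\cite{DGL}.

\section{Tractable Learning from Straight Examples}
\label{sec:straight}

Following~\cite{DGL}, call a clause \emph{straight} if its literals have
pairwise different signed relation names. The setting $\cG_k^*$ is $\cG_k$
with straight positive examples. We first describe a sufficient set of
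candidate hypotheses for arbitrary examples. Straightness is needed only
to count them.

\subsection{Guarded Hypotheses in the Product}
\label{sec:product}

Let $\expos = \{C_1,\dots,C_p\}$. For ground terms $t_1,\dots,t_p$, let
$[t_1,\dots,t_p]$ be the constant $c$ if every $t_i$ is that constant, and
otherwise a variable, with different variables for different tuples. (If
hypotheses may not contain constants, let it be a variable in all cases.)

For literals $L_i = R(t_{i1},\dots,t_{ir}) \in C_i$, $1 \leq i \leq p$, with
the same signed relation name $R$, put
\[
  [L_1,\dots,L_p] = R\bigl([t_{11},\dots,t_{p1}],\dots,[t_{1r},\dots,t_{pr}]\bigr).
\]
The \emph{product} $P$ is the set of all these literals. It is
function-free and has the following classical property~\cite{Plotkin}.

\begin{lemma}
  \label{lem:product}
  The product $P$ subsumes every $C_i$, and each hypothesis that subsumes
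  every $C_i$ subsumes $P$.
\end{lemma}
\begin{proof}
  The substitution that sends each variable $[t_1,\dots,t_p]$ to $t_i$
  maps $[L_1,\dots,L_p]$ to $L_i \in C_i$. Conversely, suppose
  $H\theta_i \subseteq C_i$ for all $i$, and define
  $x\sigma = [x\theta_1,\dots,x\theta_p]$ for $x \in \vars(H)$. The same
  equation holds for any constant of $H$ in place of $x$. Hence
  $L\sigma = [L\theta_1,\dots,L\theta_p] \in P$ for all $L \in H$.
\end{proof}

For $K \subseteq P$ with $1 \leq |K| \leq k$, define the \emph{candidate}
\[
  P_K = \{\, L \in P \mid \vars(L) \subseteq \vars(K) \,\}.
\]
It has guard $K$, and as a subset of $P$ it subsumes all positive
examples.

\begin{theorem}
  \label{thm:candidate}
  Every solution subsumes a candidate that is itself a solution.
\end{theorem}
\begin{proof}
  Let $H$ be a solution with guard $K$. By Lemma~\ref{lem:product} there
  is a $\sigma$ with $H\sigma \subseteq P$. Since $K\sigma$ is a guard of
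  $H\sigma$, we have $H\sigma \subseteq P_{K\sigma}$. If $P_{K\sigma}$
  subsumed a negative example, then by transitivity so would $H$.
\end{proof}

\subsection{The Algorithm}

By Theorem~\ref{thm:candidate} it suffices to test each candidate against
the negative examples, as Algorithm~\ref{alg} does.

\begin{algorithm}[t]
  \SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
  \SetKw{Reject}{reject}
  \Input{Sets $\expos \neq \emptyset$ and $\exneg$ of ground clauses}
  \Output{A $k$-guarded solution, if there is one}
  $P \leftarrow$ the product of $\expos$\;
  \For{$K \subseteq P$ with $1 \leq |K| \leq k$}{
    \If{$P_K$ subsumes no clause in $\exneg$}{\Return $P_K$\;}
  }
  \Reject\;
  \caption{Testing the guarded parts of the product.}
  \label{alg}
\end{algorithm}

\begin{theorem}
  \label{thm:ptime}
  The ILP consistency problem for $\cG_k^*$ is in \ptime. This remains
  true if up to $d$ positive examples are not straight, for any fixed $d$.
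\end{theorem}
\begin{proof}
  Let $n$ bound the number of literals in an example. A tuple
  $(L_1,\dots,L_p)$ with a common signed relation name is determined by
  its entries in $C_1$ and in the examples that are not straight. Hence
  $|P| \leq n^{d+1}$, and $P$ can be computed in polynomial time. There are
  at most $|P|^k$ candidates, and each is tested in polynomial time by
  Lemma~\ref{lem:match}.
\end{proof}

\paragraph{Representative solutions}
If the algorithm outputs every successful candidate, it lists in
polynomial time a set of solutions such that each solution subsumes one
of them. For straight positive examples $P$ is straight, and hence so are
all the listed solutions.

\paragraph{Horn hypotheses}
If $H$ is Horn, then so is $H\sigma$ in the proof of
Theorem~\ref{thm:candidate}. To learn Horn clauses it therefore suffices
to test, for each $K$, the subsets of $P_K$ that contain $K$, all negative
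literals of $P_K$, and at most one positive literal. There are
polynomially many of these.

\section{Conclusion \& Outlook}
\label{sec:conclusion}

The complexity of learning guarded clauses rests on three elementary
facts. Unary clauses express set splitting, which gives hardness. A guard
has polynomially many matches in an example, which gives membership in
\np. Straight examples have a small product, which gives tractability.

The last argument applies to any class of positive examples whose product
can be computed in polynomial time. It would be interesting to find
natural classes for which the product is large but guarded consistency is
still tractable.

\end{document}
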